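# A Short Stability Proof for Selection and Reinforcement Learning over Binary Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berny derived reinforcement and selection learning over binary strings from two gradient systems, and gave a combinatorial test for the stability of a string under an arbitrary fitness function, ties included. We give a short proof of this test. Stability follows from a single estimate, which shows that the expected Hamming distance to the string cannot increase. Instability follows from a scalar differential equation. One conclusion of the original test, asymptotic stability, is false when the string has a neighbor of equal fitness, and we prove the statement that replaces it. Finally, we extend the test to all singular points, including those left open in the original paper.

## 1 Introduction

Several optimization algorithms sample binary strings with independent bits and adapt the bit probabilities to the fitness they observe. Among them are REINFORCE by Williams [11], PBIL by Baluja and Caruana [2], and the univariate algorithm of Mühlenbein [8]. Berny [3] modeled such algorithms by gradient systems on the box of probability vectors. His main result decides the stability of a vertex of this box from the minimal sets of bits whose reversal changes the fitness. The proof expands the expected fitness in monomials with the help of symmetric polynomials, computes the coefficients as alternating sums, and finds the sign of the expansion by induction on the order.

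González, Lozano and Larrañaga [6], Zhang [12], and Rastegar and Hariri [9] related stable vertices to local optima in similar models. Linearization, the usual tool, is enough when there are no ties (in [9] the fitness is assumed injective), but each neighbor of equal fitness gives a zero eigenvalue. Absil and Kurdyka [1] proved that the stable points of an analytic gradient ascent are its local maxima. Their theorem applies here after a change of variables, but it rests on the Łojasiewicz inequality and still leaves the local maxima to be identified. The reinforcement system is also the replicator dynamics of a game with common payoff, for which asymptotic stability is known to characterize strict equilibria [7, 10].

In this paper, we prove the test for an arbitrary function without computing any expansion coefficient and without induction. The test itself is Berny's, and so is the idea of neglecting a monomial against one that divides it. What we change is to apply this idea directly to the probabilities of the strings, and to use the expected Hamming distance as Liapunov function in place of the expected fitness. This distance is the linear part of the relative entropy, a classical Liapunov function for replicator dynamics [4, 7]. The proof uses only existence, uniqueness and continuous dependence for ordinary differential equations.

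Section 2 recalls the framework and the equivalence theorem of [3]. Section 3 recalls the dynamical systems. Section 4 states and proves the stability test. Section 5, which is not needed for that proof, treats the other singular points.

## 2 Statistical Framework

### 2.1 Introduction and Notations

Write $L=\{1,\dots,n\}$ and $S=\{0,1\}^n$. The fitness is any function $f:S\to(0,\infty)$. We denote its maximum by $f^*$ and the set of its maximizers by $U$. The criterion of a distribution $\mu$ on $S$ is $J(\mu)=\sum_x\mu(x)f(x)$.

### 2.2 Equivalence of Problems

The following is Theorem 1 of [3]. The argument is standard.

**Theorem 1.** *A distribution maximizes $J$ if and only if it vanishes outside $U$.*

*Proof.* All terms of $f^*-J(\mu)=\sum_x\mu(x)\,(f^*-f(x))$ are nonnegative. They are all zero exactly when $\mu$ vanishes outside $U$, and such distributions exist. ∎

### 2.3 Bernoulli Distributions

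Let $\Delta=[0,1]^n$ and $\Omega=(0,1)^n$. A vector $v\in\Delta$ defines the distribution

$$\mu_v(x)=\prod_{i:\,x_i=1}v_i\prod_{i:\,x_i=0}(1-v_i).$$

We abbreviate $J(\mu_v)$ to $J(v)$. This polynomial is affine in each variable.

## 3 Dynamical System Approach

### 3.1 Reinforcement Learning

The reinforcement system of [3] is

$$v_i'=v_i(1-v_i)\frac{\partial J}{\partial v_i},\qquad i\in L. \tag{1}$$

A coordinate equal to 0 or 1 keeps its value. By uniqueness, $\Omega$ and every face of $\Delta$ are invariant, and solutions in $\Delta$ exist for all time.

Checking the cases $x_i=0$ and $x_i=1$ gives $v_i(1-v_i)\,\partial\mu_v(x)/\partial v_i=(x_i-v_i)\mu_v(x)$. Since $x_i-v_i$ has mean zero, for any constant $b$ we can write (1) as

$$v_i'=\sum_{x\in S}(x_i-v_i)\,(f(x)-b)\,\mu_v(x). \tag{2}$$

### 3.2 Selection Learning

Proportional selection replaces $J$ by $\log J$ in (1). This divides the vector field by $J$, which lies between two positive constants. The orbits, their limits and their stability are unchanged.

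Boltzmann selection is proportional selection for $e^{\beta f}$, with $\beta>0$. The conditions in Theorem 2 below only compare values of the fitness, so they are the same for $f$ and $e^{\beta f}$. It is therefore enough to study (1).

## 4 Stability Analysis of Vertices

### 4.1 Introduction and Notations

A singular point is *stable* if solutions starting close enough to it remain in any prescribed neighborhood for all $t\ge0$, and *unstable* otherwise. It is *asymptotically stable* if it is stable and all solutions starting close enough converge to it.

Initial conditions may be taken in $\Delta$ or, as in [3], only in $\Omega$. The two notions of stability agree: by continuous dependence, a limit of solutions that remain in a closed neighborhood also remains in it. For asymptotic stability, our proof covers both conventions.

Fix a vertex $y\in S$. For $K\subseteq L$, let $y^K$ be the string obtained from $y$ by reversing the bits in $K$, and put

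$$d_K=f(y^K)-f(y).$$

We call a set *minimal* if it is minimal for inclusion among the sets $K$ with $d_K\neq0$. The letter $M$ always denotes a minimal set. Minimal sets are nonempty, since $d_\emptyset=0$.

**Theorem 2.**

1. *If $d_M>0$ for some minimal set $M$, then $y$ is unstable.*
2. *If $d_M<0$ for every minimal set $M$, then $y$ is stable. Moreover, every solution starting close enough to $y$ converges, and its limit distribution gives probability one to the strings of fitness $f(y)$.*
3. *The vertex $y$ is asymptotically stable if and only if $d_{\{i\}}<0$ for all $i\in L$. The convergence is then exponential.*

The hypotheses of parts 1 and 2 are the two stopping rules of [3, Section 4.3]. There, a set has property $A_p$ if $d$ vanishes on all its subsets of size at most $p$. A set of size $p$ with $A_{p-1}\wedge\neg A_p$ is thus a minimal set, and the first rule is part 1. The second rule applies when the first has failed up to order $p$ and no set of size $p+1$ has $A_p$. Then no minimal set has size greater than $p$, so all $d_M$ are negative. Conversely, if all $d_M$ are negative, the second rule applies at $p=n$ at the latest.

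The second rule is stated in [3] with the conclusion of asymptotic stability, weakened in a footnote for the case where the gradient of $J$ vanishes at $y$. This conclusion cannot be kept as stated. For $n=2$, $f(x)=2-x_1$ and $y=(0,0)$, the gradient is nonzero and the rule applies with $p=1$. Yet $v_2$ is constant, so no solution in $\Omega$ converges to $y$. Part 3 says exactly when the stated conclusion is true, and part 2 gives the convergence that holds in general.

### 4.2 Leading Terms of the Vector Field

Let $w_i=|v_i-y_i|$ be the probability that bit $i$ differs from $y_i$. Put

$$w_K=\prod_{i\in K}w_i,\qquad s=\sum_{i\in L}w_i,\qquad m=\sum_M|d_M|\,w_M .$$

Thus $s$ is the expected Hamming distance to $y$. The string $y^K$ has probability $p_K=w_K\prod_{j\notin K}(1-w_j)$, and (2) with $b=f(y)$ reads

$$w_i'=\sum_{K\subseteq L}(\mathbf 1_{i\in K}-w_i)\,d_K\,p_K. \tag{3}$$

Consider a set $K$ with $d_K\ne0$. If it is minimal, we use $(1-s)w_K\le p_K\le w_K$ and $w_i\le s$. Otherwise it strictly contains a minimal set $M$, and $p_K\le w_K\le s\,w_M$. Hence

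$$w_i'=\sum_{M\ni i}d_M\,w_M+O(sm), \tag{4}$$

where the implied constant depends only on $n$ and $f$.

### 4.3 Proof of the Stability Test

**Instability.** Let $d_M>0$. On the face where $w_j=0$ for $j\notin M$, only the term $K=M$ survives in (3). We therefore get a solution by setting $w_i=r$ for all $i\in M$, where

$$r'=d_M\,r^{|M|}(1-r).$$

However small $r(0)>0$ is, $r(t)$ tends to 1. This proves part 1.

**Stability.** Let all $d_M$ be negative. We sum (4) over $i$ and use $|M|\ge1$. For $s$ below some $\varepsilon>0$, this gives

$$s'\le-m+O(sm)\le-m/2\le0. \tag{5}$$

No solution can leave a neighborhood $\{s<\delta\}$ with $\delta\le\varepsilon$, so $y$ is stable.

In such a neighborhood, (5) gives $\int_0^\infty m\,dt\le2s(0)$, and (4) gives $w_i'=O(m)$. Thus $w$ converges, and $m=0$ at the limit. There every $w_M$ vanishes, hence so does every $p_K$ with $d_K\ne0$. This proves part 2.

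**Asymptotic stability.** If all $d_{\{i\}}$ are negative, the minimal sets are the singletons. Then $m\ge cs$ with $c=\min_i|d_{\{i\}}|$, and (5) gives $s(t)\le s(0)e^{-ct/2}$.

By part 1, the only case left is that all $d_M$ are negative and $d_{\{i\}}=0$ for some $i$. Put $\ell=2\sum_{j\ne i}w_j-w_i$. Every minimal set contains an index other than $i$, so the coefficients of $\ell$ sum to at least 1 over it. By (4), $\ell'\le-m+O(sm)\le0$ near $y$. There are points of $\Omega$ arbitrarily close to $y$ with $\ell<0$. Their solutions stay near $y$ by part 2, so they satisfy $\ell(t)\le\ell(0)<0$ and cannot converge to $y$. This proves part 3. ∎

## 5 Other Stability Issues

Section 5 of [3] discusses critical points of $J$ with nonzero linearization. It leaves aside the vertices that are critical points, as well as the singular points inside proper faces. Theorem 2 already covers all vertices. We now show that the same test decides every remaining case.

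Let $q$ be a singular point of (1) that is not a vertex, and let $B=\{i:q_i\in\{0,1\}\}$. We use the coordinates $w_i=|v_i-q_i|$ for $i\in B$ and $u_j=v_j$ for $j\notin B$, so that $q$ is given by $w=0$, $u=\bar u$. We define $s$, $w_K$ and $p_K$ as before, with $B$ in place of $L$.

For $K\subseteq B$, let $d_K(u)$ be the expectation of $f-J(q)$ when the bits in $B$ are fixed and differ from those of $q$ exactly on $K$, the other bits being drawn according to $u$. This polynomial is affine in each variable, and

$$J-J(q)=\sum_{K\subseteq B}d_K(u)\,p_K. \tag{6}$$

For $i\in B$, equation (3) holds with these coefficients and with the sum over $K\subseteq B$. A set is now called minimal if it is minimal among those for which $d_K$ is not the zero polynomial. The empty set is allowed.

**Theorem 3.** *The point $q$ is stable if and only if $d_M(\bar u)<0$ for every minimal set $M$. In particular, since $d_\emptyset(\bar u)=0$, every singular point in $\Omega$ is unstable unless $f$ is constant.*

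*Proof.* Suppose the condition holds. Then the minimal sets are nonempty, and there are $c>0$ and a ball around $\bar u$ on which all $d_M\le-c$. Put $\tilde m=\sum_Mw_M$. The estimate of Section 4.2 is uniform in $u$, so $s'\le-c\tilde m/2$ while $u$ is in the ball and $s$ is small. By (1) and (6), we also have $\|u'\|\le C\tilde m$ for some constant $C$. Until $u$ leaves the ball, $s$ is therefore nonincreasing and

$$\|u(t)-u(0)\|\le(2C/c)\,s(0).$$

For initial points close enough to $q$, this bound prevents $u$ from leaving the ball, and it proves stability.

Conversely, suppose $q$ is stable. We use the fact that

$$J'=\sum_iv_i(1-v_i)\Big(\frac{\partial J}{\partial v_i}\Big)^2\ge0. \tag{7}$$

We first show that $d_\emptyset$ is zero, using the volume preservation known for replicator dynamics [5, 7]. On the face $w=0$, the variables $\theta_j=\log(u_j/(1-u_j))$ satisfy $\theta_j'=\partial d_\emptyset/\partial u_j$, which does not depend on $\theta_j$. This field has zero divergence, so its time-one map $\Phi$ preserves volume by Liouville's formula.

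Let $W$ be the union of the forward orbits issued from a small open ball around $q$ in these variables. It is open, it is bounded by stability, and $\Phi(W)\subseteq W$. The two sets have equal volume, so

$$\int_WJ\circ\Phi=\int_{\Phi(W)}J=\int_WJ.$$

By (7), the gradient of $d_\emptyset$ vanishes on $W$. The polynomial $d_\emptyset$ is thus constant, and its value is $d_\emptyset(\bar u)=0$.

It follows that minimal sets are nonempty. Suppose one of them has $d_M(\bar u)\ge0$. On any small box centered at $\bar u$, the polynomial $d_M$ has mean $d_M(\bar u)$ and is not identically zero, so it takes a positive value. On the face where $w_j=0$ for $j\in B\setminus M$, we have

$$h:=J-J(q)=d_M(u)\,w_M,\qquad w_i'=(1-w_i)\,h\quad(i\in M).$$

We can thus start on this face, arbitrarily close to $q$, with $h>0$. By (7), $h$ does not decrease, so $w_i\to1$ for $i\in M$. This contradicts stability. ∎

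Theorem 3 also holds for proportional selection, and for Boltzmann selection with $e^{\beta f}$ in place of $f$.

## 6 Conclusion

A string is stable for selection and reinforcement learning exactly when every minimal set of bit reversals that changes its fitness lowers it. One direction follows by summing (4), and the other by restricting the system to a face. The same argument, together with volume preservation, classifies all singular points. These results are local, and they do not address the question raised in [3] of when the system reaches a global optimum.
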